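# The Limiting Information of c-Optimal Subdata for Linear Regression with Many Random Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can one regression coefficient be estimated from the best $k$ of $n$ data points when there are $p$ covariates? We answer this question in the limit $p/n\to\alpha$, $k/n\to\rho$, with $0<\alpha<\rho<1$. The largest attainable information, divided by $n$, converges to a constant, for which we give an exact variational formula of Parisi type. The result covers every slope contrast when the covariates are normal with an arbitrary nonsingular covariance matrix. It also holds when the nuisance covariates are an invertible affine image of i.i.d. variables with a bounded density and six moments, and the covariate of interest has an independent residual with finite variance. For normal covariates we show that approximate design theory overstates the optimum by a nonvanishing factor. We also show that selecting extreme values has efficiency tending to zero as $\rho\downarrow\alpha$.

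## 1 Introduction

Information-based optimal subdata selection (IBOSS) was introduced by Wang, Yang and Stufken (2019). It treats data reduction as a design problem: using only the covariates, keep the $k$ data points that are most informative about the parameters. Those authors proposed a fast algorithm motivated by D-optimality and compared it with an upper bound that is rarely attainable. The information in the best subdata remained unknown, and they listed c-optimality as a question for future work. This is the relevant criterion when one effect is of interest and the other covariates are included for adjustment.

Later work approaches the optimum through *bounded approximate designs*, which replace the inclusion indicators by weights in $[0,1]$. Pronzato and Wang (2021) reach the resulting bound sequentially when $p$ is fixed. Allen-Zhu et al. (2021) round an approximate design with relative loss $\varepsilon$ when $k\ge Cp/\varepsilon^2$. Yang et al. (2026) use the relaxation both to select subdata and to certify its efficiency. These results are decisive for $k\gg p$. They do not determine the optimum when $k$ is a fixed multiple of $p$, which is when each observation matters most. Exact c-optimal design is NP-hard in general (Černý and Hladík, 2012).

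This paper determines the optimum when $n$, $k$ and $p$ grow proportionally. The contributions are as follows.

1. Under the covariate assumptions of Section 2, we obtain the exact limit of the c-optimal information. It does not depend on the distribution of the nuisance covariates.
2. For normal covariates, the limit is strictly below the approximate design bound for every $0<\alpha<\rho<1$. No rounding method can close the gap.
3. For normal covariates, the limit stays positive as $\rho\downarrow\alpha$, whereas the information from uniform subsampling or from extreme values vanishes.

The problem amounts to maximizing a linear function over the sparse vectors of a random subspace. We use the methods behind the Parisi formula for spin glasses (Guerra, 2003; Aizenman et al., 2003; Talagrand, 2006; Panchenko, 2013). That formula does not apply directly, because our randomness enters through linear constraints.

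Related models have been studied by replica calculations (Nakanishi-Ohno et al., 2016) and by one-sided comparison bounds (Gordon, 1988; Stojnic, 2013). Exact formulas are now available for the spherical perceptron with a bounded continuous potential (OpenAI, 2026) and for nonconvex multi-species Ising models (Chen, Issa and Mourrat, 2025; Boursier and Mourrat, 2026). These models do not include sparse vectors under exact linear constraints. From the last two papers we take the idea of seeking convexity along monotone paths. Our proof rests on two observations. The effect of one constraint is concave in the quantile function of the overlap, and after a rotation a new data point interacts with only one constraint.

Section 2 sets up the problem and evaluates existing methods. Section 3 states the formula, Section 4 gives its consequences, and Section 5 concludes. Proofs are in the appendix.

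## 2 The framework

Consider the model
$$y_i=\beta_0+\sum_{j=1}^p z_{ij}\beta_j+\varepsilon_i,\qquad i=1,\dots,n.$$
Given the covariates, the errors are uncorrelated with mean zero and variance $\sigma^2$. The parameter of interest is $\beta_1$.

**Assumption 1.** As $n\to\infty$, $p/n\to\alpha$ and $k/n\to\rho$, where $0<\alpha<\rho<1$.

**Assumption 2.** The nuisance vectors $(z_{i2},\dots,z_{ip})$ are the images, under one invertible affine map, of the rows $u_i$ of an $n\times(p-1)$ matrix $U$. The entries of $U$ are i.i.d. from a fixed law with mean zero, variance one, a bounded density and a finite sixth moment. Further, $z_{i1}$ is an affine function of $u_i$ plus $x_i$. The $x_i$ are independent of $U$ and i.i.d. from a fixed law $F$ with finite variance.

The affine maps may change with $n$, and $F$ may be discrete.

Let $S\subset\{1,\dots,n\}$ be chosen from the covariates. The least squares estimator of $\beta_1$ based on $S$ has conditional variance $\sigma^2/I(S)$, where
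$$I(S)=\min_{b_0,b}\sum_{i\in S}(x_i-b_0-u_i\cdot b)^2 .$$
The information of the c-optimal subdata and its approximate design bound are
$$I^{\rm opt}=\max_{|S|=k}I(S),\qquad 
I^{\rm rel}=\max_{\delta\in[0,1]^n,\ \sum\delta_i=k}\ \min_{b_0,b}\sum_{i=1}^n\delta_i(x_i-b_0-u_i\cdot b)^2 .$$

**Remark 1.** Suppose that the covariate vectors are i.i.d. normal with nonsingular covariance $\Sigma$, and that the target is $\sum_{j\ge1}c_j\beta_j$ with $c\ne0$. Whitening and rotating the covariates gives Assumption 2 with standard normal $U$ and $F$. The variance is then $\sigma^2c^{\rm T}\Sigma^{-1}c/I(S)$. We call this the *normal case*.

### 2.1 Analysis of existing methods

Throughout, $g$ is standard normal. Define
$$\tau=\mathrm E\,[g^2\,1\{|g|>t_\rho\}],\qquad\text{where } P(|g|>t_\rho)=\rho .$$

**Theorem 1.** *In the normal case, under Assumption 1, the following limits hold in probability.*

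*(i) For a uniform subsample without replacement, $I(S)/n\to\rho-\alpha$. The same holds for Algorithm 1 of Wang et al. (2019) if the covariates are independent, the target is $\beta_1$, and $k/(2p)$ is an integer.*

*(ii) If $S$ indexes the $k$ largest $|x_i|$, then $I(S)/n\to\tau(1-\alpha/\rho)$.*

The rule in (ii) spends the whole budget on extreme values in the direction of interest. It ignores the realized nuisance covariates, and so loses the factor $1-p/k$ just as a uniform subsample does.

## 3 The c-optimality criterion and its limiting value

Let $\|w\|_0$ be the number of nonzero entries of $w$, and put
$$W=\{w\in\mathbb R^n:\ \|w\|^2=n,\ \|w\|_0\le k\}.$$
Since $I(S)^{1/2}$ is the length of a projection of $x$,
$$M_n:=\Big(\frac{I^{\rm opt}}n\Big)^{1/2}=\max\Big\{\frac{x\cdot w}{n}:\ w\in W,\ \mathbf 1\cdot w=0,\ U^{\rm T}w=0\Big\}.\tag{1}$$

The formula for the limit has parameters $a>0$, $L>0$, $\mu\ge0$, $\theta\in\mathbb R$, and a step function $\gamma$. The step function equals $\gamma_l$ on $[q_{l-1},q_l)$, where
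$$0=q_{-1}\le q_0\le\dots\le q_J=1,\qquad 0=\gamma_0<\gamma_1<\dots<\gamma_J .$$
Set
$$A(q)=L+\int_q^1\gamma(s)\,ds,\qquad v_l=\alpha\int_{q_{l-1}}^{q_l}\frac{dq}{A(q)^2}.$$
Define recursively, allowing the value $+\infty$,
$$\Phi_J(y)=\Big(\frac{y^2}{2a}-\mu\Big)_+,\qquad 
\Phi_{l-1}(y)=\frac1{\gamma_l}\log \mathrm E\exp\{\gamma_l\Phi_l(y+\sqrt{v_l}\,g)\},\quad 1\le l\le J .$$
With $X\sim F$ independent of $g$, let
$$\mathcal P=\mathrm E\,\Phi_0(X-\theta+\sqrt{v_0}\,g)+\frac a2+\mu\rho-\frac\alpha2\Big(\frac1L+\int_0^1\frac{dq}{A(q)}\Big).\tag{2}$$
Write $\mathcal P_*=\mathcal P_*(\alpha,\rho,F)$ for the infimum of (2) over $J\ge0$ and all the parameters.

**Theorem 2 (c-optimality).** *Under Assumptions 1 and 2, $0\le\mathcal P_*<\infty$ and*
$$I^{\rm opt}/n\ \longrightarrow\ \mathcal P_*(\alpha,\rho,F)^2\qquad\text{in probability.}$$

**Remark 2.** In the normal case, the smallest variance attainable by least squares on $k$ points selected from the covariates is therefore
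$$\{1+o_P(1)\}\,\frac{\sigma^2c^{\rm T}\Sigma^{-1}c}{n\,\mathcal P_*^2}.$$
The efficiency of any given subdata can be estimated consistently by $I(S)/(n\mathcal P_*^2)$, without finding the optimal subdata.

**Remark 3.** The parameters $a$, $\mu$ and $\theta$ are multipliers for the norm, the subdata size and the intercept in (1). The pair $(L,\gamma)$ accounts for the nuisance covariates. Because $\mathcal P_*$ is an infimum, every choice of parameters gives an asymptotic upper bound for all selection rules.

## 4 Properties of the optimal subdata

**Theorem 3.** *In the normal case, under Assumption 1, the following hold.*

*(i) $\mathcal P_*^2<\tau-\alpha$, whereas $I^{\rm rel}/n\ge\tau-\alpha-o_P(1)$.*

*(ii) There is $c_\alpha>0$, depending only on $\alpha$, such that $\mathcal P_*^2\ge c_\alpha$ for all $\rho\in(\alpha,1)$.*

By (i), the efficiency certificate $I(S)/I^{\rm rel}$ stays bounded away from one even when $S$ is optimal. By (ii), each rule in Theorem 1 that is defined for $\rho$ near $\alpha$ has limiting efficiency tending to zero as $\rho\downarrow\alpha$. Thus nearly saturated subdata can retain a fixed fraction of the full-data information, but extreme values of $x$ do not identify it.

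Table 1 collects the limits. Its last column corresponds to $n=5000$, $k=1000$ and $p=500$, one of the settings in Wang et al. (2019).

**Table 1.** Limiting information divided by $n$ in the normal case.

| Method | Limit | $\alpha=0.1,\ \rho=0.2$ |
|---|---|---|
| Uniform, or IBOSS as in Theorem 1(i) | $\rho-\alpha$ | $0.100$ |
| Extreme values of $x$ | $\tau(1-\alpha/\rho)$ | $0.325$ |
| Optimal subdata | $\mathcal P_*^2$ | below $0.550$ |
| Approximate design bound | at least $\tau-\alpha$ | at least $0.549$ |
| Full data | $1-\alpha$ | $0.900$ |

## 5 Concluding remarks

We have found the limiting value of the c-optimal subdata problem under Assumptions 1 and 2. In the normal case, the requirement that each data point be wholly included or excluded changes the leading term of the variance.

Several questions remain. We do not give a polynomial-time algorithm that attains $\mathcal P_*^2$, and we have not evaluated the infimum of (2) numerically. Several coefficients of interest would require a matrix version of Lemma 2 below. Discrete nuisance covariates would require a replacement for Lemma 3.

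## A Appendix

Constants $C$ and $c_0>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. From now on $\beta$ denotes an inverse temperature.

### A.1 Proof of Theorem 1

If $x$ is independent of $(S,U)$, then $I(S)\sim\chi^2_{k-p}$. This settles uniform subsampling.

IBOSS uses $x$ only through the positions of its $k/p=O(1)$ extreme entries. Move these entries to independently chosen uniform distinct positions, by a permutation that displaces $O(1)$ entries and depends only on the old and new positions. The resulting vector $\tilde x$ is standard normal and independent of $(S,U)$. Also $\|x-\tilde x\|=O_P(\sqrt{\log n})$. Since $I(S)^{1/2}$ is 1-Lipschitz in $x$ for fixed $S$, (i) follows.

In (ii), the centered sum of squares of $x_S$ is $\tau n+o_P(n)$. As $U$ is independent of $x$, the fraction left after projection has the $\mathrm{Beta}((k-p)/2,(p-1)/2)$ law. ∎

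### A.2 Preliminaries for Theorem 2

Let $\zeta$ be a distribution function on $[0,1]$. Call it *discrete* if $\zeta=m_l$ on $[q_{l-1},q_l)$, where
$$0=q_{-1}\le q_0\le\dots\le q_{J+1}=1,\qquad 0=m_0<\dots<m_{J+1}=1 .$$
For $f:\mathbb R^d\to\mathbb R$, set $f_{J+1}=f$ and
$$f_{l-1}(y)=m_l^{-1}\log\mathrm E\exp\{m_lf_l(y+\sqrt{q_l-q_{l-1}}\,g)\},\qquad \Lambda(f;\zeta)=f_{-1}(0).\tag{3}$$
At $m_0=0$ the operation is an ordinary expectation. The functional $\Lambda$ is additive over functions of separate coordinates. It is nondecreasing in $f$, and by Jensen's inequality it is nondecreasing in $\zeta$.

We use two standard facts from Panchenko (2013). Brackets $\langle\cdot\rangle$ denote Gibbs averages over independent replicas, and $Z$ denotes a partition function.

**(F1) Cascades** (Theorems 2.9 and 4.4, and the proof of Lemma 3.6). Let $(V_\ell)_{\ell\in\mathbb N^J}$ be the Ruelle cascade with parameters $m_1,\dots,m_J$. Let $X_\ell$ be a function, of at most linear growth, of independent Gaussian marks along the path to $\ell$. Then $\mathrm E\log\sum_\ell V_\ell e^{X_\ell}$ is obtained by applying $m_l^{-1}\log\mathrm E\exp(m_l\,\cdot)$ level by level. The mean absolute deviation of this logarithm is bounded in terms of the $m_l$ alone. For two leaves sampled with weights proportional to $V_\ell e^{X_\ell}$, the length $\ell\wedge\ell'$ of their common path equals $l$ with averaged probability $m_{l+1}-m_l$.

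**(F2) Overlaps** (Theorems 3.2, 2.13, 2.14, 2.16 and 2.17). Suppose that configurations are mapped to unit vectors, with inner product $R$. Add $s_nh$ to the exponent, where $h$ is an independent centered Gaussian process with covariance $\sum_{j\ge1}4^{-j}\omega_j^2R^j$. Suppose that $s_n\to\infty$ and that $\mathrm E|\log Z-\mathrm E\log Z|=o(s_n^2)$ uniformly for $\omega_j\in[0,3]$. Then the error in each Ghirlanda–Guerra identity tends to zero on average over independent uniform $\omega_j\in[1,2]$. The only property of the configuration space used here is that the self-overlap is one.

Suppose that these errors vanish along a sequence and that the law of $R$ converges to $\zeta$. Then $\zeta$ is supported on $[0,1]$, and the overlap array converges in law. The limit is determined by $\zeta$ and is continuous in it. For discrete $\zeta$, its off-diagonal entries are the cascade overlaps $q_{\ell\wedge\ell'}$.

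Now let $f$ be continuous with $-C(1+\|y\|^2)\le f(y)\le C$. Let $g_1,\dots,g_d$ be new independent Gaussian processes with covariance $R$. Along a sequence as in (F2),
$$\mathrm E\log\big\langle e^{f(g_1,\dots,g_d)}\big\rangle\to\Lambda(f;\zeta),\tag{4}$$
where $\Lambda$ is the continuous extension of (3). Indeed, each moment of $\langle e^f\rangle$ is the expectation of a bounded continuous function of finitely many overlaps. The bounds $\langle f\rangle\le\log\langle e^f\rangle\le C$ give uniform integrability.

For $\lambda>0$ define
$$D(q)=\frac1\lambda+\int_q^1\zeta(s)\,ds,\qquad r(q)=\int_0^q\frac{ds}{D(s)^2},\qquad \Gamma(\zeta)=-\frac12\int_0^1\frac{dq}{D(q)} .$$
For discrete $\zeta$ write $D_l=D(q_l)$.

**Lemma 1.** *Let $\zeta$ be discrete and $f(y)=-\lambda y^2/2+\tilde f(\lambda y)$. Then $\Lambda(f;\zeta)-\Gamma(\zeta)$ is obtained by applying (3) to $\tilde f$ with the variances $r(q_l)-r(q_{l-1})$. In particular, $\Lambda(-\lambda y^2/2;\zeta)=\Gamma(\zeta)$ for every $\zeta$.*

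*Proof.* Put $d=q_l-q_{l-1}$, so that $D_{l-1}=D_l+m_ld$. Weight the law of $y'\sim N(y,d)$ by $\exp\{-m_ly'^2/(2D_l)\}$. The total mass is
$$(D_l/D_{l-1})^{1/2}\exp\{-m_ly^2/(2D_{l-1})\}.$$
After normalization, $y'/D_l$ is normal with mean $y/D_{l-1}$ and variance $d/(D_lD_{l-1})=r(q_l)-r(q_{l-1})$. Hence each step of (3) preserves the form $-y^2/(2D_l)+\tilde f_l(y/D_l)$ and adds the constant $-\frac12\int_{q_{l-1}}^{q_l}D^{-1}$. The step with $m_0=0$ is immediate. The last claim follows by continuity. ∎

**Lemma 2.** *Let $\zeta$ be discrete and $\zeta'$ arbitrary, with quantile functions $q(\cdot)$ and $q'(\cdot)$. With $D$ and $r$ defined from $\zeta$,*
$$\Gamma(\zeta')+\frac12\int_0^1r(q(s))\,q'(s)\,ds-\frac{r(q_J)}2\ \le\ \Gamma(\zeta)-\frac1{2D_J}+\frac{r(1)}{2\lambda}.\tag{5}$$

*Proof.* By continuity we may take $\zeta'$ discrete. Allowing empty intervals, we may represent both functions with the same levels $m_l$. We first show that $\Gamma$ is concave in the breakpoints.

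It suffices to show this with $m_0>0$ and then let $m_0\downarrow0$. Put $e_l=1/m_l-1/m_{l+1}>0$. Then
$$-2\Gamma=m_0^{-1}\log D_{-1}-\sum_{l=0}^Je_l\log D_l+\log\lambda .$$
Move the breakpoints along a line. Each $D_l$ is affine along it, so with $\eta_l=\dot D_l/D_l$,
$$2\ddot\Gamma=m_0^{-1}\eta_{-1}^2-\sum_{l=0}^Je_l\eta_l^2 .$$
The interval lengths $(D_{l-1}-D_l)/m_l$ sum to one, which gives $\dot D_{-1}/m_0=\sum_le_l\dot D_l$. Since $D_l\le D_{-1}$ and $\sum_le_l\le1/m_0$,
$$m_0^{-2}\eta_{-1}^2\le\Big(\sum_le_l|\eta_l|\Big)^2\le m_0^{-1}\sum_le_l\eta_l^2 .$$
Thus $\ddot\Gamma\le0$.

Differentiating the integral that defines $\Gamma$ gives $\partial\Gamma/\partial q_l=-\frac12(m_{l+1}-m_l)r(q_l)$. By concavity, the left side of (5) is therefore largest at $\zeta'=\zeta$. To evaluate it there, integrate by parts and use $D'=-\zeta$:
$$r(1)-\int q\,r(q)\,\zeta(dq)=\int_0^1\zeta\Big(r+\frac q{D^2}\Big)dq=\Big(\int_0^1\frac{dq}D-\frac{r(1)}\lambda\Big)+\Big(\lambda-\int_0^1\frac{dq}D\Big).$$
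Together with $r(1)-r(q_J)=\lambda-1/D_J$, this gives (5). ∎

The next lemma converts approximate constraints into exact ones.

**Lemma 3.** *Under Assumptions 1 and 2, with high probability $\|U\|\le C\sqrt n$, and every $w$ with $\|w\|_0\le k$ satisfies*
$$\frac{x\cdot w}n\le\frac{\|w\|}{\sqrt n}M_n+C\,\frac{|\mathbf 1\cdot w|+\|U^{\rm T}w\|}{n}.\tag{6}$$

*Proof.* The norm bound is due to Yin, Bai and Krishnaiah (1988). We claim that $\|b_0\mathbf 1+U_Sb\|\ge c_0\sqrt n$ for all $|S|=k$ and all unit vectors $(b_0,b)$.

If $\|b\|$ is below a small constant, the claim follows from the norm bound. Otherwise the independent variables $b_0+u_i\cdot b$ have uniformly bounded densities (Rudelson and Vershynin, 2015). Hence $P(\|b_0\mathbf 1+U_Sb\|\le\varepsilon\sqrt n)\le(C\varepsilon)^k$. On the event $\|U\|\le C\sqrt n$, an $\varepsilon$-net and a union bound over $S$ give failure probability at most $2^n(3/\varepsilon)^p(C\varepsilon)^k$. This tends to zero for small $\varepsilon$, because $\rho>\alpha$.

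Take $S$ containing the support of $w$, and project $w$ within $\mathbb R^S$ orthogonally to $\mathbf 1$ and the columns of $U_S$. By the claim, $w$ moves by at most $(|\mathbf 1\cdot w|+\|U^{\rm T}w\|)/(c_0\sqrt n)$. Now use (1) and $\|x\|\le C\sqrt n$. ∎

**Concentration.** In Sections A.3 and A.4, $U$ is Gaussian and all configurations satisfy $\|w\|^2\le2n$. Every partition function used there satisfies
$$\mathrm E|\log Z-\mathrm E\log Z|\le C(\sqrt n+s_n+n\delta_n).\tag{7}$$
Here $\delta_n\to0$ is the expected quadratic Wasserstein distance between $F$ and the empirical law of $x$. To verify (7), average out the sources of randomness in the following order.

* A cascade and its marks contribute $O(1)$, by (F1).
* The remaining Gaussian variables contribute $O(\sqrt n+s_n)$, by the Poincaré inequality. In particular, the gradient in $U$ has norm at most $2\lambda\|U\|$.
* The conditional mean is then symmetric and $C\sqrt n$-Lipschitz in $x$. This contributes $O(n\delta_n)$.
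* By Jensen's inequality, one more column of $U$ changes the mean by at most $\lambda$. A Poisson number of columns therefore contributes $O(\sqrt n)$.

Fix an increasing concave sequence $s_n^2=o(n)$ with $\sqrt n+n\delta_n=o(s_n^2)$. Then (F2) applies and $s_{n+1}^2-s_n^2\to0$. Adding the perturbation, or changing the number of columns by $o(n)$, changes $\mathrm E\log Z$ by $o(n)$.

### A.3 Proof of Theorem 2: the upper bound for Gaussian $U$

Fix parameters with $\mathcal P<\infty$. Fix also $\kappa>1/L$ and $\eta\in(0,1)$, and put $\lambda=\kappa\beta$. Let $\mathcal N\subset W$ be an $\eta\sqrt n$-net with $|\mathcal N|\le(6/\eta)^n$. Since $\mathbf 1\cdot w=0$ in (1),
$$\mathrm EM_n\le\frac1{\beta n}\mathrm E\log\sum_{w\in\mathcal N}\exp\Big\{\beta(x-\theta\mathbf 1)\cdot w-\frac\lambda{2n}\|U^{\rm T}w\|^2\Big\}+C(\eta+\kappa\eta^2).\tag{8}$$

For large $\beta$, let $d=(L-1/\kappa)/\beta$. Define $\zeta(q)=\gamma(q+d)/\beta$ for $q<1-d$, and $\zeta(q)=1$ otherwise. This function is discrete, and in this subsection $q_l$ denotes its breakpoints. We have $q_J=1-d$, and $\beta D(q)=A(q+d)$ for $q\le q_J$.

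Let $Y(\ell)\in\mathbb R^n$ have independent Gaussian coordinates with covariance $r(q_{\ell\wedge\ell'})$ on the cascade. Let $U_1,U_2,\dots$ be independent standard Gaussian columns, and let $N_t\sim\mathrm{Poisson}(t\alpha n)$. Following Guerra (2003) and Franz and Leone (2003), define
$$\Psi(t)=\frac1n\mathrm E\log\sum_{\ell}\sum_{w\in\mathcal N}V_\ell\exp\Big\{\beta(x-\theta\mathbf 1)\cdot w-\frac\lambda{2n}\sum_{j\le N_t}(U_j\cdot w)^2+\sqrt{\alpha(1-t)}\,Y(\ell)\cdot w+s_nh(w)\Big\},$$
with overlap $R=w\cdot w'/n$. Differentiating the Poisson law and using Gaussian integration by parts,
$$\Psi'(t)=\alpha\,\mathrm E\log\big\langle e^{-\lambda g_1^2/2}\big\rangle+\frac\alpha2\,\mathrm E\langle R\,r(q_{\ell\wedge\ell'})\rangle-\frac\alpha2r(q_J).$$

By (F1), $q_{\ell\wedge\ell'}$ has law $\zeta$. The rearrangement inequality gives
$$\mathrm E\langle R\,r(q_{\ell\wedge\ell'})\rangle\le\int_0^1r(q(s))\,q^{(n)}(s)\,ds,$$
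where $q^{(n)}$ is the quantile function of $R$. Fix $t$ and any sequence of perturbation parameters along which the Ghirlanda–Guerra errors vanish. Passing to subsequences and applying (4) and Lemmas 1 and 2, we get
$$\limsup_n\Psi'(t)\le\alpha\Big\{\Gamma(\zeta)-\frac1{2D_J}+\frac{r(1)}{2\lambda}\Big\}=:K_\beta .$$
These errors vanish in probability over $\omega$, and $\Psi'$ is uniformly bounded. After averaging over $\omega$, it follows that $\Psi(1)\le\Psi(0)+K_\beta+o(1)$.

To bound $\Psi(0)$, note that $w_iy_i\le\Phi_J(y_i)+aw_i^2/2+\mu1\{w_i\ne0\}$ for all real $y_i$. The coordinates of $\sqrt\alpha\,Y/\beta$ have variance at most $v_l$ at level $l$, and $\beta m_l=\gamma_l$ for $l\le J$. Each $\Phi_l$ is convex, so increasing a variance increases the recursion. Hence (F1) gives
$$\Psi(0)\le\log(6/\eta)+\beta\Big\{\mathrm E\Phi_0(X-\theta+\sqrt{v_0}g)+\frac a2+\mu\rho\Big\}+o(1).$$
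Finally, as $\beta\to\infty$,
$$\frac{K_\beta}\beta\to-\frac\alpha2\Big(\frac1L+\int_0^1\frac{dq}{A}\Big)+\frac\alpha{2\kappa}\int_0^1\frac{dq}{A^2}.$$
In (8), let $n\to\infty$, $\beta\to\infty$, $\eta\to0$ and $\kappa\to\infty$, in this order. Taking the infimum over the parameters yields
$$\limsup_n\mathrm EM_n\le\mathcal P_* .\tag{9}$$

In particular $\mathcal P_*\ge0$, and taking $J=0$ shows that $\mathcal P_*<\infty$. As an infimum of affine functions of $\rho$, it is concave, and hence continuous, in $\rho\in(\alpha,1)$.

### A.4 Proof of Theorem 2: the lower bound for Gaussian $U$

Fix $\kappa\ge1$, let $\beta$ be large, and put $\lambda=\kappa\beta$. Constants $C$ may depend on $\kappa$ but not on $\beta$. Define
$$\pi=\tfrac12\delta_0+\tfrac12N(0,1),\qquad t(e)=(e^2,\,1\{e\ne0\},\,e),\qquad T(w)=\frac1n\sum_it(w_i),\qquad T_0=(1,\rho,0).$$
Let $\psi(T)=-\beta^3\|T-T_0\|^2+\omega_0\cdot T$, where $\omega_0$ is a further perturbation parameter, uniform on $[0,1]^3$. Let $\Omega_n=\{n/2\le\|w\|^2\le2n\}$ and $N_n\sim\mathrm{Poisson}(\alpha n)$. Set
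$$Z_n=\int_{\Omega_n}\exp\Big\{\beta x\cdot w-\frac\lambda{2n}\sum_{j=0}^{N_n}(U_j\cdot w)^2+n\psi(T(w))+s_nh\Big(\frac w{\|w\|}\Big)\Big\}\,\pi^{\otimes n}(dw).$$
Let $Z_n^-$ be the same integral without the term $j=0$, and let $\langle\cdot\rangle$ be its Gibbs average. Following Aizenman et al. (2003), we bound the increment $\Delta_n=\mathrm E\log Z_{n+1}-\mathrm E\log Z_n$.

**Step 1: adding one data point.** Write $N_{n+1}=N_n+N'$ with $N'\sim\mathrm{Poisson}(\alpha)$. Let $e$ be the new coordinate, and let $\xi$ be the new row of the first $N_n+1$ columns. Rotate these columns so that $\xi$ lies along the first axis. This preserves the law of the old rows, and the sum of squares over these columns becomes
$$(U_0\cdot w+\|\xi\|e)^2+\sum_{j=1}^{N_n}(U_j\cdot w)^2 .$$

We make three changes in $Z_{n+1}$. First, restrict the integral to $w\in\Omega_n$ and $|e|\le B$, for a fixed $B\ge2$. Second, replace $1/(n+1)$ by $1/n$ in front of the last sum. Both changes decrease $Z_{n+1}$. Third, replace the perturbation by $s_nh(w/\|w\|)$. Its covariance changes by $o(1)$ uniformly, so by Gaussian interpolation $\mathrm E\log Z_{n+1}$ changes by $o(1)$. Therefore
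$$\Delta_n\ge\mathrm E\log\langle H_n\rangle-\mathrm E\log\big\langle e^{-\lambda(U_0\cdot w)^2/(2n)}\big\rangle-o(1).\tag{10}$$
Here, with $(U_j',\xi_j')$ denoting the $N'$ new columns,
$$H_n(w)=\int_{|e|\le B,\ (w,e)\in\Omega_{n+1}}\exp\Big[\beta x_{n+1}e+(n+1)\psi(T(w,e))-n\psi(T(w))-\frac{\lambda\,\Xi(w,e)}{2(n+1)}\Big]\pi(de),$$
$$\Xi(w,e)=(U_0\cdot w+\|\xi\|e)^2+\sum_{j\le N'}(U_j'\cdot w+\xi_j'e)^2 .$$
Values $e\in[1,1.1]$ are always admissible. By Jensen's inequality, the negative part of $\log\langle H_n\rangle$ is thus bounded in $L^2$. In particular, $\Delta_n$ is bounded below uniformly in $\omega$ and in large $n$.

**Step 2: choosing a subsequence.** The function $n^{-1}\log Z_n^-$ is convex in $\omega_0$, with bounded gradient $\langle T\rangle$. Integrating its second derivatives shows that the Gibbs variance of $T$ is $O(1/n)$ on average over $\omega_0$. By (7) and convexity, $\mathrm E\|\langle T\rangle-\mathrm E\langle T\rangle\|\to0$ on average as well.

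Let $E_n(\omega)$ be $1/n$ plus $\mathrm E\langle\|T-\mathrm E\langle T\rangle\|\rangle$ plus a summably weighted series of the Ghirlanda–Guerra errors. Its average $\bar E_n$ tends to zero. Choose $\omega$ so that $\Delta_n+E_n/\bar E_n^{1/2}$ is at most its average. Because $\Delta_n$ is bounded below and the increments telescope, there is a subsequence along which $E_n\to0$ and
$$\Delta_n\to\Delta_*\le\liminf_n\frac1n\mathrm E_\omega\mathrm E\log Z_n\le C\beta .\tag{11}$$
Along a further subsequence, $\omega_0$ converges, $T$ converges in probability to a constant $T_*$, and the overlap law converges to some $\zeta$. None of these choices depends on $B$.

Let $Q$ be the first coordinate of $T_*$. Apply Jensen's inequality to the product of the laws $(1-\rho)\delta_0+\rho N(0,1/\rho)$, conditioned on $\Omega_n$. This gives $n^{-1}\mathrm E\log Z_n^-\ge-C\beta-o(1)$. Without the term $-\beta^3\|T-T_0\|^2$, the same quantity is at most $C\beta+o(1)$. Another application of Jensen's inequality gives $\beta^3\|T_*-T_0\|^2\le C\beta$. Hence $1/2<Q<2$ for large $\beta$.

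**Step 3: the limit of the increment.** Put $b=(b_1,b_2,b_3)=\nabla\psi(T_*)$. Uniformly for $|e|\le B$,
$$(n+1)\psi(T(w,e))-n\psi(T(w))\to\psi(T_*)+b\cdot(t(e)-T_*)$$
in probability. The restriction $(w,e)\in\Omega_{n+1}$ is asymptotically inactive, and $\|\xi\|^2/n\to\alpha$.

Apply (4) to (10), conditionally on $x_{n+1}$ and $N'$. Additivity of $\Lambda$ and the $L^2$ bound in Step 1 give
$$\Delta_*\ge\psi(T_*)-b\cdot T_*+\mathrm E\,\Lambda(f_B;\zeta)-(1-\alpha)\Gamma(\zeta).\tag{12}$$
Here $\Gamma$ is formed with $\lambda Q$ in place of $\lambda$, and
$$f_B(y)=\log\int_{|e|\le B}\exp\Big\{\beta Xe+b\cdot t(e)-\frac\lambda2(\sqrt Q\,y+\sqrt\alpha\,e)^2\Big\}\pi(de).$$

We next bound $b$. Take $B=2/\sqrt\rho$. Then $T_0$ is interior to the convex hull of the support of $t(e)$ under $\pi$ restricted to $[-B,B]$. Consequently
$$\log\int_{|e|\le B}\exp\{b\cdot(t(e)-T_0)\}\,\pi(de)\ge c_0\|b\|-C .$$
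Concavity of $\psi$ gives $\psi(T_*)-b\cdot T_*\ge\psi(T_0)-b\cdot T_0$. Also $\Gamma\le0$ and $\Lambda(f_B;\zeta)\ge\mathrm E_gf_B(g)$. Thus (11) and (12) imply $\|b\|\le C\beta$. Since $b=\omega_0-2\beta^3(T_*-T_0)$, we obtain $\|T_*-T_0\|\le C\beta^{-2}$, and hence
$$\psi(T_*)-b\cdot T_*\ge-b_1Q-b_2\rho-C.\tag{13}$$

**Step 4: identifying the functional.** Choose a discrete $\zeta'\le\zeta$ with $q_J=1$ and $|\Gamma(\zeta')-\Gamma(\zeta)|\le1$. Because $\Lambda$ is monotone, (12) holds with $\zeta'$ for every $B$, at a cost of at most one. Set
$$\beta_*=\beta\sqrt Q,\qquad\gamma=\beta_*\zeta',\qquad L=\frac{\beta_*}{\lambda Q},\qquad\theta=-\frac{b_3}\beta,\qquad\nu=1-2b_1+\alpha\lambda .$$
Then $D=A/\beta_*$ and $\Gamma(\zeta')=-\frac12\beta_*\int_0^1A^{-1}$.

Apply Lemma 1, and let $B\to\infty$ by monotone convergence. The limit of $\Lambda(f_B;\zeta')-\Gamma(\zeta')$ is the recursion with levels $m_l$ and variances $v_l$, evaluated at $X-\theta$, whose terminal function is
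$$y\mapsto\log\Big\{\frac12+\frac{\exp(b_2)}{2\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(\beta ye-\frac{\nu e^2}2\Big)de\Big\}.$$
If $\nu\le0$, this is infinite, contradicting (11). So $0<\nu\le C\beta$. Evaluating the integral shows that the terminal function is at least
$$\beta_*\Big(\frac{y^2}{2a}-\mu\Big)_+-\log2,\qquad\text{where }\ a=\frac{\nu Q}{\beta_*},\quad\beta_*\mu=-b_2+\frac12\log\nu .$$
These definitions also give
$$-b_1Q=\beta_*\Big(\frac a2-\frac\alpha{2L}\Big)-\frac Q2,\qquad-b_2\rho=\beta_*\mu\rho-\frac\rho2\log\nu .$$
Substituting in (12) and (13) yields $\Delta_*\ge\beta_*\mathcal P-C\log\beta$. If $\mu<0$, replacing it by zero lowers $\mathcal P$ by $(1-\rho)|\mu|$. In all cases, since $Q=1+O(\beta^{-2})$,
$$\Delta_*\ge\beta\mathcal P_*-C\log\beta .\tag{14}$$

**Step 5: returning to subdata.** Apply Steps 1–4 with $\rho'\in(\alpha,\rho)$ in place of $\rho$. Remove the perturbations and restore $p-1$ columns. This changes $n^{-1}\mathrm E\log Z_n$ by a bounded amount that does not depend on $\beta$. Since $\pi$ is a probability measure, (7), (11) and (14) show that with high probability some $w\in\Omega_n$ satisfies
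$$\frac{x\cdot w}n-\frac\kappa{2n^2}\|U^{\rm T}w\|^2-\beta^2\|T(w)-(1,\rho',0)\|^2\ \ge\ \mathcal P_*(\alpha,\rho',F)-\frac{C\log\beta}\beta .$$
For large $\beta$ the right side exceeds $-1$. Hence $\|U^{\rm T}w\|/n\le C_1\kappa^{-1/2}$ and $\|T(w)-(1,\rho',0)\|\le C_1/\beta$, where $C_1$ depends only on $F$. In particular $\|w\|_0\le k$.

Apply (6), and let $\beta\to\infty$, $\kappa\to\infty$ and $\rho'\uparrow\rho$. This gives $M_n\ge\mathcal P_*-o_P(1)$. Together with (9) and $M_n\ge0$, it proves that $M_n\to\mathcal P_*$ in probability.

### A.5 Proof of Theorem 2: general $U$

We compare $U$ with an independent Gaussian matrix $G$ by Lindeberg replacement (Chatterjee, 2006). A related application to random subspaces is in Oymak and Tropp (2018). Condition on $x$, with $\|x\|^2\le Cn$. Let $\chi(y)=y^2/(1+y^2)$ and
$$W_B=\{w:\ \|w\|^2\le n,\ \|w\|_0\le k,\ \|w\|_\infty\le B,\ |\mathbf 1\cdot w|\le n/B\}.$$
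For $\xi\in\mathbb R^{p-1}$ define
$$\mathcal V(U)=\max_{w\in W_B}\Big\{\frac{x\cdot w}n-\frac{\kappa\|U^{\rm T}w\|^2}{2n^2}\Big\},\qquad 
\mathcal U(U,\xi)=\max_{w\in W_B}\Big\{\frac{x\cdot w}n-\frac Kn\sum_j\chi\Big(\frac{U_j\cdot w}{\sqrt n}+\xi_j\Big)\Big\}.$$
Put $\bar{\mathcal V}=\mathrm E\mathcal V(G)$. Given $\varepsilon>0$, we choose $\kappa$, $K$ and $B$ large, in this order.

**Replacement.** Replacing $U$ by $G$ changes the mean of $\mathcal V$ or $\mathcal U$ by $o(1)$, uniformly in $\xi$. This remains true if $w$ is required to vanish on a given set.

To see this, approximate each maximum by $(\beta n)^{-1}\log Z$, where $Z$ sums over a net of size $e^{Cn}$ that contains $0$. For $\mathcal U$, the third derivative of $\log Z$ in one matrix entry is $O(n^{-3/2})$. For $\mathcal V$ it is at most $Cn^{-3/2}\langle1+|y_j|^3\rangle$, where $y_j=U_j\cdot w/\sqrt n$. Removing the factor $\exp(-\beta\kappa y_j^2/2)$ from the Gibbs measure increases this average and makes the measure independent of column $j$. The sixth moment then bounds the expected Taylor remainder by $O(n^{-3/2})$. Summing over all entries changes $\mathrm E\log Z$ by $O(\sqrt n)$.

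**Lower comparison.** The maximizer in $\mathcal V(U)$ has $\|U^{\rm T}w\|\le Cn\kappa^{-1/2}$. For large $\kappa$ and $B$, (6) gives $M_n\ge\mathcal V(U)-\varepsilon$ with high probability. Both variables are bounded, so
$$\mathrm EM_n\ge\bar{\mathcal V}-\varepsilon-o(1).\tag{15}$$

**Removing a Gaussian offset.** We claim that for large $K$, uniformly in $\xi$ and $B$,
$$\mathrm E\,\mathcal U(G,\xi)\le\bar{\mathcal V}+\varepsilon+o(1).\tag{16}$$
Suppose that $\mathcal U(G,\xi)>0$. At the maximizer, the argument of $\chi$ exceeds one in absolute value on a set $E$ of at most $Cn/K$ indices. The squares of the other arguments sum to at most $Cn/K$.

Let the columns of $O_E$ be an orthonormal basis of the vectors that vanish on $E$ and are orthogonal to $\xi$. Then $\mathcal U(G,\xi)\le\mathcal V(GO_E)+C\kappa/K$. For fixed $E$, the matrix $GO_E$ is Gaussian with at most $Cn/K+1$ fewer columns than $G$. Restoring one column lowers the mean of $\mathcal V$ by at most $\kappa/(2n)$.

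Moreover, $\mathcal V$ is $C\sqrt{\kappa/n}$-Lipschitz in the matrix, so it concentrates at an exponential rate that does not depend on $K$. There are at most $\exp\{Cn(\log K)/K\}$ sets $E$. A union bound proves (16).

**Upper comparison.** Let $w$ attain (1), and let $T=\{i:|w_i|>B\}$, so that $|T|\le n/B^2$. Write $w=w'+w''$, where $w''$ is the restriction of $w$ to $T$. Then $w'\in W_B$. Since $F$ has finite variance, for large $B$ we have $x\cdot w''\le\varepsilon n$, outside a set of $x$ of vanishing probability.

Approximate $w''$ by a point $\tilde w$ in an $\eta\sqrt n$-net of the ball of radius $\sqrt n$ in $\mathbb R^T$, where $CK\eta^2\le\varepsilon$. Because $U^{\rm T}w=0$ and $\|U\|\le C\sqrt n$,
$$M_n\le2\varepsilon+\max_{T,\tilde w}\ \mathcal U_T(U,\,U^{\rm T}\tilde w/\sqrt n),$$
where $\mathcal U_T$ restricts the maximum to vectors that vanish on $T$.

Fix $(T,\tilde w)$ and condition on the rows in $T$. Replacement of the other rows and (16) bound the mean of the corresponding term by $\bar{\mathcal V}+\varepsilon+o(1)$. Changing one column of $U$ changes that term by at most $K/n$. It therefore concentrates at an exponential rate that does not depend on $B$. The number of pairs $(T,\tilde w)$ is $\exp\{o_B(1)n\}$, where $o_B(1)\to0$ as $B\to\infty$. For large $B$ we conclude that $M_n\le\bar{\mathcal V}+5\varepsilon$ with high probability.

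With (15), this gives $\mathrm E|M_n-\bar{\mathcal V}|\le11\varepsilon+o(1)$. The same bound holds when $U$ is Gaussian. Since $\varepsilon$ is arbitrary, Theorem 2 follows from Sections A.3 and A.4. ∎

### A.6 Proof of Theorem 3

**The strict inequality in (i).** Note that $\tau>\rho>\alpha$. First take $J=0$, $\theta=0$ and $L=L_0:=\sqrt{\tau-\alpha}$. Put $v=\alpha/L_0^2$ and $Y\sim N(0,1+v)$. Choose $a=\sqrt{(1+v)\tau}$, and choose $\mu$ so that $P(Y^2>2a\mu)=\rho$. With $\varphi(y)=(y^2/(2a)-\mu)_+$, direct calculation gives
$$\mathcal P=a-\alpha/L_0=\sqrt{\tau-\alpha},\qquad\mathrm E\varphi'(Y)^2=1 .$$

Keep $a$, $\mu$ and $\theta$, and now take $J=1$, $q_0=1-\varepsilon$, $\gamma_1\in(0,1]$ and $L=L_0-\gamma_1\varepsilon$. Then
$$v_1=v\varepsilon+O(\varepsilon^2),\qquad v_0+v_1=v+O(\varepsilon^2),\qquad \frac\alpha2\Big(\frac1L+\int_0^1\frac{dq}A\Big)=\frac\alpha{L_0}+\frac{\gamma_1v_1}2+O(\varepsilon^2).$$
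Let $Y_0\sim N(0,1+v_0)$. Expanding the exponential to third order gives
$$\mathrm E\Phi_0(Y_0)\le\mathrm E\varphi(Y)+\frac{\gamma_1}2\,\mathrm E\,\mathrm{Var}_g\,\varphi(Y_0+\sqrt{v_1}g)+C\gamma_1^2\varepsilon^{3/2}+O(\varepsilon^2).$$

By the Poincaré inequality, the conditional variance is at most $v_1\mathrm E_g\varphi'(Y_0+\sqrt{v_1}g)^2$. Let $y_*=\sqrt{2a\mu}$. When $Y_0=y_*+t\sqrt{v_1}$ with $|t|\le1$, the function $g\mapsto\varphi(Y_0+\sqrt{v_1}g)/\sqrt{v_1}$ converges to $(y_*/a)(t+g)_+$ in the Gaussian Sobolev norm, uniformly in $t$. This limit is not affine, so the Poincaré inequality has a deficit of at least $c_0v_1$. Such values of $Y_0$ have probability at least $c_0\sqrt{v_1}$. The expected conditional variance is therefore at most $v_1-c_0\varepsilon^{3/2}+O(\varepsilon^2)$, and
$$\mathcal P\le\sqrt{\tau-\alpha}-(c_0\gamma_1-C\gamma_1^2)\varepsilon^{3/2}+O(\varepsilon^2).$$
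Taking $\gamma_1$ small and then $\varepsilon$ small proves $\mathcal P_*^2<\tau-\alpha$.

**The relaxation in (i).** By the minimax theorem,
$$(I^{\rm rel}/n)^{1/2}=\min_{b_0,b}\ \max_{w\in W}\ (x-b_0\mathbf 1-Ub)\cdot w/n .$$
The singular value bound in Lemma 3 confines the minimizer to a fixed bounded set with high probability. We may also restrict $b_0$ to a fine finite grid.

Gordon's min–max inequality (Thrampoulidis et al., 2015, Theorem 3) bounds lower-tail probabilities by twice those obtained on replacing $-w\cdot Ub$ by $\|b\|\,g_1\cdot w+\|w\|\,g_2\cdot b$. Here $g_1$ and $g_2$ are independent standard normal vectors. Shifting a centered normal variable increases its absolute value stochastically. By the law of large numbers, the new min–max is therefore at least
$$\min_{t\ge0}\big\{\sqrt{\tau(1+t^2)}-t\sqrt\alpha\big\}-o_P(1)=\sqrt{\tau-\alpha}-o_P(1).$$

**Part (ii).** Following Elfving (1952), minimize $\|w\|_1$ subject to $x\cdot w=1$, $\mathbf 1\cdot w=0$ and $U^{\rm T}w=0$. This linear program has a solution $w^*$ with at most $p+1\le k$ nonzero entries. Hence $I^{\rm opt}\ge\|w^*\|^{-2}$.

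The full-data least squares weights $w^f$ are feasible, and $\|w^f\|^{-2}\sim\chi^2_{n-p}$. By the theorem of Kashin (1977) on random subspaces, there is $C_\alpha$ such that, with high probability, $\|w\|\le C_\alpha\|w\|_1/\sqrt n$ on the whole kernel of $U^{\rm T}$. Thus
$$\|w^*\|\le C_\alpha\|w^f\|_1/\sqrt n\le C_\alpha\|w^f\| .$$
Theorem 2 now gives $\mathcal P_*^2\ge(1-\alpha)/C_\alpha^2$. ∎

## References

Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* 68, 214403.

Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming* 186.

Boursier, J. and Mourrat, J.-C. (2026). Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

Černý, M. and Hladík, M. (2012). Two complexity results on c-optimality in experimental design. *Computational Optimization and Applications* 51.

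Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34.

Chen, H.-B., Issa, V. and Mourrat, J.-C. (2025). Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23.

Franz, S. and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. *Journal of Statistical Physics* 111.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* 233.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41.

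Nakanishi-Ohno, Y., Obuchi, T., Okada, M. and Kabashima, Y. (2016). Sparse approximation based on a random overcomplete basis. *Journal of Statistical Mechanics*, 063302.

OpenAI (2026). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

Oymak, S. and Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. *Information and Inference* 7.

Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer.

Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference* 212.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015.

Stojnic, M. (2013). Lifting/lowering Hopfield models ground state energies. Preprint.

Talagrand, M. (2006). The Parisi formula. *Annals of Mathematics* 163.

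Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114. arXiv:1710.10382.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields* 78.
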